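# Best-Response Dynamics in Tullock Contests with Non-Homogeneous Agents: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much non-homogeneity best-response dynamics tolerates in Tullock contests when the number $n$ of agents is unrestricted and the agents move one at a time, in any order in which everyone moves infinitely often. In lottery contests, the dynamics always converges to the equilibrium if the largest cost is at most twice the smallest, and every bound above $2$ admits a cycle. In contests with exponent $r\in(0,1]$, convergence is guaranteed for all costs if and only if $r\le 1/\sqrt2$. For $r<1/\sqrt2$ and positive initial outputs, the relative error is at most $\epsilon$ after $O(\log(n/(\gamma\epsilon))/(1-2r^2))$ rounds, where $[\gamma,1/\gamma]$ contains the initial outputs and each agent's largest best response. We also prove convergence for smooth convex costs when every cost function is shared by at least two agents.

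## 1 Introduction

In a Tullock contest [17], agents spend effort to compete for a prize, and an agent who spends $e$ receives a share proportional to $e^r$. The case $r=1$ is the lottery contest. The model describes lobbying, Cournot competition with isoelastic demand, and proof-of-work mining. In these applications the agents differ: miners, for instance, pay different prices for electricity.

For $r\le1$ the contest has a unique equilibrium. We ask whether agents reach it by taking turns to best respond. Ghosh and Goldberg [10] showed that homogeneous agents in a lottery contest do so quickly, and that two agents with very different costs can cycle. They asked how much non-homogeneity is compatible with convergence. They also proposed proving non-convergence for non-homogeneous agents with convex costs, a class that includes the exponents $r<1$.

We answer both questions for guarantees that hold uniformly over the number of agents and the order of moves. A run of the dynamics is *fair* if every agent moves infinitely often. A contest is *stable* if every fair run, from every initial profile, converges to the equilibrium.

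### 1.1 Our Results

**Lottery contests.** Every lottery contest whose costs are within a factor $2$ of each other is stable (Theorem 6). No larger factor suffices for all $n$ (Theorem 1). A bound on the equilibrium shares cannot replace the bound on the costs: there are unstable contests in which all equilibrium shares are arbitrarily small.

**Contests with exponent $r$.** If $r\le1/\sqrt2$, every contest is stable, however unequal the costs (Theorem 7). So the non-convergence proposed in [10] does not occur in this range. If $1/\sqrt2<r<1$, then for every $n\ge2$ there are costs for which round-robin play fails to converge from almost every initial profile (Theorem 2).

**Rate of convergence.** For $r<1/\sqrt2$ and positive initial outputs, $O(\log(n/(\gamma\epsilon))/(1-2r^2))$ rounds suffice for relative error $\epsilon$ (Theorem 9). A round is a period in which everyone moves, $\gamma$ bounds the scale of the instance, and the hidden constant is absolute. We do not prove a rate in the other stable cases.

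**Repeated types.** A contest with smooth convex costs is stable if every agent has the same cost function as some other agent. A lottery contest is stable if its two lowest costs are equal (Theorem 5).

**Intuition for the proof of convergence.** We study the limit points of a run, using one operation: from a given profile, go back to the latest move by a chosen set of agents. This shows that any lasting oscillation is driven by a single agent, the *leader*. She alone produces more at the top of the oscillation than at the bottom.

It remains to show that her rivals cannot amplify her movements enough to sustain the oscillation. The elasticity of a best response lies between $-r/(1-r)$ and $r/(1+r)$, and the product of these bounds is $-1$ at $r=1/\sqrt2$. We show that no ordering of many rivals lowers this threshold. In a lottery contest the elasticities are unbounded, so we use a different limitation. If the costs are within a factor $2$, every rival who responds while the total is low holds positive output, and there is only so much output to hold.

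### 1.2 Related Work

The closest papers are those of Ghosh and Goldberg [10] and Ghosh [8]. The first obtains rates for homogeneous lottery contests from the best-response potential of Ewerhart [6]. The second treats homogeneous agents with convex costs, proves convergence under every fair order, and gives a cycle for non-homogeneous agents with strictly convex costs. Our functions $D$ and $U$ in Section 5 are relatives of the potential in [8], which separates positive and negative deviations from equilibrium. We let the reference level vary and penalize it quadratically, a device familiar from the theory of viscosity solutions [3].

For non-homogeneous agents, Elkind, Ghosh, and Goldberg [5] prove convergence in continuous time and for suitably small steps. Ghosh [9] extends the continuous-time result to agent-specific constant speeds. Neither covers full best-response moves.

In discrete time, Puu [14] showed that the two-agent lottery equilibrium loses local stability at cost ratio $3+2\sqrt2$. Li and Su [13] study the stability of the corresponding duopoly with quadratic costs. The potentials of [4, 11] for aggregative games require monotone best responses, which contests lack. For $r<1/2$, the elasticity bounds above make the best-response map a contraction in logarithmic coordinates, so the standard theory of asynchronous iterations [1] applies. That argument fails for $r>1/2$.

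## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $(t)_+=\max(t,0)$.

### 2.1 Tullock Contest

There are $n\ge2$ agents. At a profile $x\in\mathbb R_{\ge0}^n$ with total $s(x)=\sum_jx_j>0$, agent $i$ has utility
$$u_i(x)=\frac{x_i}{s(x)}-c_i(x_i).$$
If $s(x)=0$, the prize is split equally. Throughout, $c_i$ is convex and $C^1$ on $[0,\infty)$, and is $C^2$ with $c_i'>0$ on $(0,\infty)$. Let $v_i=1/c_i'(0)\in(0,\infty]$, and let $P_i$ be the solution of $P_ic_i'(P_i)=1/4$. Then $P_i\le v_i/4$.

Writing output as $e^r$, a contest with *exponent* $r\in(0,1]$ has $c_i(z)=k_iz^{1/r}$ for arbitrary $k_i>0$. A *lottery contest* has $c_i(z)=z/v_i$, and its *cost ratio* is $\max_iv_i/\min_iv_i$.

### 2.2 Best-Response Dynamics

Suppose the rivals of agent $i$ produce $y>0$ in total. Her best response $BR_i(y)$ is $0$ if $y\ge v_i$. Otherwise it is the solution $z>0$ of $y=(y+z)^2c_i'(z)$. As in [10], we set $BR_i(0)=a$ for a small constant $a$, and we assume $0<a\le\min_iP_i$.

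A *run* is a sequence $x_0,x_1,\dots$ in which each step replaces one agent's output by her best response. We split a fair run into consecutive *rounds*, each ending as soon as every agent has moved in it.

### 2.3 Equilibrium

We use the replacement and share functions of Cornes and Hartley [2]. For $0<s<v_i$, let $R_i(s)$ be the unique $z\in(0,s)$ with $s-z=s^2c_i'(z)$. For $s\ge v_i$, let $R_i(s)=0$. Put $\sigma_i(s)=R_i(s)/s$.

Agent $i$ is *settled* at $x$ if $s(x)>0$ and $x_i=R_i(s(x))$. This says exactly that she is best responding to a positive total of her rivals.

The function $R_i$ is continuous, and on $(0,v_i)$,
$$s\,c_i'(R_i)=1-\sigma_i,\qquad R_i\,c_i'(R_i)=\sigma_i(1-\sigma_i),\qquad R_i'=\frac{2\sigma_i-1}{1+s^2c_i''(R_i)}.\tag{1}$$
Hence $R_i'<\sigma_i<1$, and $\sigma_i$ decreases strictly from $1$ to $0$ on this interval. The function $R_i$ increases strictly up to $s=2P_i$, where $\sigma_i=1/2$ and $R_i=P_i$, and is non-increasing afterwards. In particular, $P_i$ is the largest best response of agent $i$, and
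$$R_i(s)<R_i(s')\text{ for some }s'>s\quad\Longrightarrow\quad R_i(s)>s/2.\tag{2}$$

The equilibrium $x^*$ is the unique profile at which everyone is settled [2, 16]. Its total $s^*$ solves $\sum_i\sigma_i(s^*)=1$.

## 3 Non-Convergence

We begin with the examples that locate the two thresholds.

**Theorem 1.** *For every $\kappa>2$ and $p\in(1/\kappa,1)$, there is a lottery contest with cost ratio below $\kappa$ and all equilibrium shares below $p$ that has a non-constant periodic fair run.*

*Proof.* In a lottery contest, a response to $0<y<v_i$ brings the total to $\sqrt{v_iy}$. Choose $m$ and $h$ with
$$1/\kappa<m<\min(p,1/2),\qquad \max(m,1-p)<h<1-m.$$
Let $v_1=1$ and $v_2=m/(1-m)$. For a large integer $K$, put $\lambda=(h/m)^{1/K}$ and $s_k=m\lambda^k$. Add $K$ agents with $v_{k+2}=\lambda s_k$ for $k\in[K]$. For large $K$ all values lie in $(m,1]$, so the cost ratio is below $\kappa$.

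Start from $(m-m^2,m^2,0,\dots,0)$, where agents 1 and 2 are settled, and proceed as follows.

1. Agents $3,\dots,K+2$ move in this order. Agent $k+2$ raises the total from $s_{k-1}$ to $s_k$.
2. Agent 1 responds to $y=h-m+m^2$. As $m<\sqrt y<1-m$, her output rises by $\Delta=\sqrt y(1-\sqrt y)-m(1-m)>0$, which does not depend on $K$.
3. Agents $K+2,\dots,3$ move in this order. Agent $k+2$ faces $s_{k-1}+\Delta$. For large $K$ this exceeds $\lambda^2s_{k-1}=v_{k+2}$, so she plays $0$.
4. Agent 1 returns to $m-m^2$. Agent 2 then moves and stays at $m^2$.

This is a cycle in which everyone moves. Finally, as $K$ grows, so does the number of values above $(1-p+h)/2$, without bound. Hence $\sum_j\sigma_j(1-p)>1$ for large $K$. Then $s^*>1-p$, and every equilibrium share is at most $1-s^*<p$. ∎

No agent in this cycle responds to $0$, so it does not depend on the constant $a$.

**Theorem 2.** *For every $r\in(1/\sqrt2,1)$ and $n\ge2$, there is a contest with exponent $r$ and $n$ agents in which the order $1,\dots,n,1,\dots,n,\dots$ fails to converge to the equilibrium from almost every initial profile.*

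The proof is a linearization and is given in the appendix.

## 4 Agents with Convex Costs

The following definition records what we need about the long-run behavior of a fair run.

**Definition (Traceable Set).** A non-empty compact set $\Omega$ of profiles with positive totals is *traceable* if the following holds. For every $z\in\Omega$ and non-empty $J\subseteq[n]$, there is a $z'\in\Omega$ that agrees with $z$ on $J$ and at which some agent in $J$ is settled. We say that $z'$ is obtained by *tracing* $J$ from $z$.

**Lemma 3.** *Suppose that $\max_iv_i$, possibly infinite, is attained by at least two agents, or that the contest is a lottery contest with cost ratio at most $2$. Then every fair run is bounded, and its set of limit points is traceable.*

The proof is in the appendix. Its main task is to show that responses to very small totals stop after a warm-up phase. The next lemma is the basis of our convergence results.

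**Lemma 4.** *Let $\Omega\neq\{x^*\}$ be traceable, with smallest total $m$ and largest total $H$. Then $m<H$, and after renumbering the agents:*

1. *$R_1(m)<R_1(H)$, and $R_j(m)\ge R_j(H)$ for all $j\ne1$;*
2. *every $z\in\Omega$ has $z_1\ge R_1(m)$, and $z_j\ge R_j(H)$ for all $j\neq1$;*
3. *agent 1 is settled at a point of $\Omega$ with total $m$, and at a point of $\Omega$ with total $H$.*

We call agent 1 the *leader*.

*Proof.* Tracing $\{j\}$ shows that $z_j\in R_j([m,H])$ for all $z\in\Omega$. If $m=H$, everyone is settled at every point of $\Omega$, so $\Omega=\{x^*\}$. Thus $m<H$. As $R_j$ is unimodal,
$$z_j\ge\min(R_j(m),R_j(H))\qquad\text{for all }z\in\Omega.\tag{3}$$

Take $z\in\Omega$ with total $H$. Let $J$ be the set of agents whose output at $z$ exceeds their minimum output over $\Omega$. It is non-empty because $m<H$. Tracing $J$ gives a point $z'\ge z$, and $z'=z$ because $H$ is the largest total. So some $i\in J$ is settled at $z$. By (3) and the definition of $J$, we have $R_i(m)<R_i(H)$.

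Now take $w\in\Omega$ with total $m$, and trace the agents whose output at $w$ is below their maximum over $\Omega$. In the same way, one of them, say agent 1, is settled at $w$. Her output $R_1(m)$ is below $\max_{[m,H]}R_1$, so $w_1>m/2$ by (2).

Every agent $j$ with $R_j(m)<R_j(H)$ has $w_j\ge R_j(m)>m/2$, by (3) and (2). Only one agent can produce more than half of the total at $w$, so $j=1$. In particular $i=1$, and all three claims follow. ∎

In a lottery contest, $R_j(s)=(s-s^2/v_j)_+$. For $m<H$ this gives
$$R_j(m)<R_j(H)\iff m+H<v_j.\tag{4}$$
So the leader has strictly the largest value.

**Theorem 5.** *A contest is stable if every agent has the same cost function as some other agent. A lottery contest is stable if its two lowest costs are equal.*

*Proof.* Lemma 3 applies in both cases, and in neither case can an agent be the leader. By Lemma 4, the only limit point of a fair run is $x^*$. ∎

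No fixed approximation to the tie suffices for all $n$. In the cycle of Theorem 1, $v_2/v_1\to1$ as $m\to1/2$.

## 5 Lottery Contests

**Theorem 6.** *Every lottery contest with cost ratio at most $2$ is stable.*

*Proof.* Suppose a fair run does not converge to $x^*$. Apply Lemmas 3 and 4 to its set $\Omega$ of limit points, and rescale outputs so that $v_1=1$. By (4),
$$m+H<1,\qquad 1/2\le v_j<1\quad(j\ne1).$$
Define
$$\eta=\tfrac12-m>0,\qquad \xi=R_1(m)=m(1-m)=\tfrac14-\eta^2,\qquad A=R_1(\min(H,\tfrac12))-\xi\in(0,\eta^2],$$
and write $Y(z)=\sum_{j\ne1}z_j$. Every $z\in\Omega$ satisfies
$$\xi\le z_1\le\xi+A,\qquad Y(z)\le H-\xi<(1-m)^2.$$
By Lemma 4, some $w\in\Omega$ has $Y(w)=m-\xi=m^2$.

**Analysis Part 1 (The Rivals Are Past Their Peaks).** If $j\ne1$ is settled at $z$, then, whether or not $z_j$ is positive,
$$s(z)^2\ge v_j(s(z)-z_j)\ge v_jz_1.\tag{5}$$
Tracing $\{2,\dots,n\}$ from $w$ therefore gives $m^2\ge\sqrt{z_1/2}-z_1$ for some $z_1\in[\xi,1/4]$. The right side is concave, so the inequality also holds at an endpoint of this interval. At $\xi$ it gives $m\ge1/3$. At $1/4$ it gives $m^2\ge(\sqrt2-1)/4$. In both cases,
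$$m>0.32,\qquad\eta<0.18,\qquad(1-m)^2<0.4624.$$

Fix $j\neq1$. Since $R_j(m)\ge R_j(H)$, the peak of $R_j$ lies below $H$. As $H<1-m$,
$$(1-m)-\frac{(1-m)^2}{v_j}\le R_j(1-m)\le R_j(H)\le w_j\le m^2 .$$
Rearranging,
$$\frac{4\xi}{v_j}\ge\frac{4m(1-m-m^2)}{1-m}=1+\frac{(1-2m)(2m^2+3m-1)}{1-m}>1.$$
By (5), we conclude that $s(z)>v_j/2$ whenever $j$ is settled at $z\in\Omega$.

For $\theta\in(-\infty,1/2]$, let $Q_j(\theta)=R_j(\max(\theta,v_j/2))$. This function is non-negative, and it is concave because $v_j\ge1/2$. Since $R_j$ decreases strictly on $[v_j/2,v_j]$, the following holds whenever $j\ne1$ is settled at $z\in\Omega$ and $\theta<1/2$:
$$s(z)>\theta\ \Rightarrow\ z_j<Q_j(\theta),\qquad s(z)<\theta\ \Rightarrow\ z_j>Q_j(\theta).\tag{6}$$

**Analysis Part 2 (Choosing a Reference Level).** Let $\tau(z)=\xi+A/2+Y(z)$. This approximation to the total does not depend on the leader's output, and $|\tau(z)-s(z)|\le A/2$ on $\Omega$. Define
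$$D(z,\theta)=(\theta-\tau(z))_++\sum_{j\ne1}(z_j-Q_j(\theta))_+,$$
$$U(z,\theta)=(\tau(z)-\theta)_++\sum_{j\ne1}(Q_j(\theta)-z_j)_+ .$$
The difference $D-U$ does not depend on $z$. Each summand of $D$ is convex in $\theta$. Also, for $z\in\Omega$ and $\theta\le1/2$,
$$D(z,\theta)\le\max(\tfrac12-\xi,\,Y(z))\le(1-m)^2<0.4624.\tag{7}$$

Put $B=1.01A$ and maximize
$$D(z,\theta)-\frac{(\theta-m)^2}{2B}\qquad\text{over }z\in\Omega,\ \theta\le\tfrac12 .$$
The maximum is attained, by (7) and compactness. It is positive: we have $m+B\le1/2$ and $\tau(w)=m+A/2$, so the value at $(w,m+B)$ is at least $(B-A)/2$.

We claim that every maximizer $(z,\theta)$ satisfies
$$\theta<\min(H,\tfrac12)\qquad\text{and}\qquad|\tau(z)-\theta|\ge B/2.\tag{8}$$

If $\theta<1/2$, a parabola touches the convex function $D(z,\cdot)$ from above at $\theta$. So $D(z,\cdot)$ is differentiable there with slope $(\theta-m)/B$, and each of its convex summands is differentiable there too. Convexity and the positivity of the maximum give
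$$D(z,\tfrac12)>\frac{(\theta-m)^2}{2B}+\frac{(\theta-m)(\frac12-\theta)}{B}=\frac{\eta^2-(\frac12-\theta)^2}{2B}.$$
This also holds if $\theta=1/2$. By (7),
$$\eta^2-(\tfrac12-\theta)^2<0.95A .$$
The left side increases with $\theta$ and equals $A$ at $\min(H,1/2)$. This proves the first part of (8). As $A\le\eta^2$, it also gives $1/2-\theta>0.22\eta>1.01\eta^2\ge B$.

Hence both $\theta-B$ and $\theta+B$ lie in the domain. Differentiability gives $\tau(z)\ne\theta$. Let $\theta'=\theta\pm B$ lie on the same side of $\theta$ as $\tau(z)$, and consider the amount by which $D(z,\theta')$ exceeds the tangent line of $D(z,\cdot)$ at $\theta$. By maximality, it is at most $B/2$. The first summand of $D$ contributes at least $B-|\tau(z)-\theta|$, and the others contribute non-negative amounts. This proves the second part of (8).

Since $B>A$, it follows that at every maximizer, $s(z)-\theta$ and $\tau(z)-\theta$ are non-zero and have the same sign.

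**Analysis Part 3 (Tracing a Maximizer).** Fix a maximizer $(z,\theta)$. Then $z$ maximizes both $D(\cdot,\theta)$ and $U(\cdot,\theta)$ over $\Omega$. There are three cases.

- *$s(z)>\theta$.* The first summand of $D(z,\theta)$ vanishes and $D(z,\theta)>0$. So $J=\{j\ne1:z_j>Q_j(\theta)\}$ is non-empty. Trace $J$ to obtain $z'$. The summands of $D(z',\theta)$ indexed by $J$ already add up to $D(z,\theta)$. Hence $(z',\theta)$ is a maximizer and $\tau(z')\ge\theta$, which gives $s(z')>\theta$. The settled agent in $J$ contradicts (6).
- *$s(z)<\theta$ and $U(z,\theta)>0$.* Now $J=\{j\ne1:z_j<Q_j(\theta)\}$ is non-empty. Tracing $J$ and arguing with $U$ gives a maximizer $(z',\theta)$ with $s(z')<\theta$. Again the settled agent in $J$ contradicts (6).
- *$s(z)<\theta$ and $U(z,\theta)=0$.* Then for every $z'\in\Omega$, the pair $(z',\theta)$ is a maximizer and $\tau(z')\le\theta$. So all totals in $\Omega$ are below $\theta$, which contradicts $\theta<H$. ∎

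## 6 Contests with Exponent at Most $1/\sqrt2$

For $\alpha\in(0,1]$, call a cost function $c$ *$\alpha$-convex* if $c'(z)/z^\alpha$ is non-decreasing on $(0,\infty)$. The costs in a contest with exponent $r<1$ are $\alpha$-convex for $\alpha=\min(1,1/r-1)$. In this section,
$$\sqrt2-1\le\alpha\le1,\qquad g=2+\alpha-1/\alpha\in[0,2].$$
Note that $1\le1/\alpha<3$, and that $g=0$ only for $\alpha=\sqrt2-1$.

If $c_i$ is $\alpha$-convex, then $v_i=\infty$, and
$$(s/s')^{1/\alpha}\le\frac{R_i(s')}{R_i(s)}\le s'/s\qquad\text{for }0<s\le s'.\tag{9}$$
The upper bound holds because $\sigma_i$ decreases. The lower bound is trivial unless $R_i(s')<R_i(s)$. In that case (1) gives $(R_i(s)/R_i(s'))^\alpha\le c_i'(R_i(s))/c_i'(R_i(s'))\le s'/s$.

**Theorem 7.** *A contest is stable if all its costs are $(\sqrt2-1)$-convex. In particular, every contest with exponent $r\le1/\sqrt2$ is stable.*

The following lemma limits how far the rivals can raise their total by moving one after another. We also use it for the rate of convergence.

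**Lemma 8.** *Let $c_1$ be $\alpha$-convex and let $0<s^-<s^+\le K$. Put $x^\pm=R_1(s^\pm)$ and $y^\pm=s^\pm-x^\pm$, and assume $x^-<x^+$. Suppose that numbers $0<\underline z_j\le z_j$, for $j=2,\dots,n$, satisfy*
$$\sum_{j\ge2}\underline z_j\le y^-,\qquad\sum_{j\ge2}z_j=y^+,\qquad z_j\le\underline z_j\Big(\frac K{x^-+w_j}\Big)^{1/\alpha},$$
*where $w_j=\sum_{2\le k\le j}z_k+\sum_{k>j}\underline z_k$. Then $\bar s=x^-+(y^-+y^+)/2$ lies in $(s^-,s^+)$, and*
$$\Big(\frac{s^+}{\bar s}\Big)^g\,\frac{\bar s}{s^-}\le\Big(\frac K{s^+}\Big)^{1/\alpha}.$$

*Proof.* As $R_1'<1$, we have $y^-<y^+$. Hence $s^-<\bar s<x^-+y^+<s^+$. The function
$$h(\theta)=\frac1{(K/\theta)^{1/\alpha}-1}=\sum_{k\ge1}(\theta/K)^{k/\alpha}$$
is increasing and convex on $(0,K)$.

We have $w_1\le y^-$ and $w_n=y^+$, and the hypothesis gives $\underline z_j\ge(w_j-w_{j-1})\,h(x^-+w_j)$. Summing over $j$ and using Jensen's inequality,
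$$y^-\ge\int_{y^-}^{y^+}h(x^-+w)\,dw\ge(y^+-y^-)\,h(\bar s).$$
Equivalently, $y^+/y^-\le(K/\bar s)^{1/\alpha}$.

For a lower bound, recall that $y^\pm=(s^\pm)^2c_1'(x^\pm)$. Also $x^+/x^-\ge s^+/(x^-+y^+)$, and $s^-(x^-+y^+)\le\bar s^2$ by the AM–GM inequality. Therefore
$$\frac{y^+}{y^-}\ge\Big(\frac{s^+}{s^-}\Big)^2\Big(\frac{x^+}{x^-}\Big)^\alpha\ge\Big(\frac{s^+}{s^-}\Big)^2\Big(\frac{s^+s^-}{\bar s^2}\Big)^\alpha=\Big(\frac{s^+}{\bar s}\Big)^{2+\alpha}\Big(\frac{\bar s}{s^-}\Big)^{2-\alpha}.$$
Combine the two bounds and use $2-\alpha\ge1$. ∎

*Proof of Theorem 7.* Suppose a fair run does not converge to $x^*$, and apply Lemmas 3 and 4. Take $\alpha=\sqrt2-1$, $s^-=m$, $s^+=K=H$, and $\underline z_j=R_j(H)$. Lemma 4 gives $x^-<x^+$ and $\sum_{j\ge2}\underline z_j\le y^-$.

Let $z\in\Omega$ have total $H$, with the leader settled. Trace $\{2,\dots,n\}$, remove the settled agent from this set, trace the remaining agents from the new point, and continue. Number the agents removed $n,n-1,\dots,2$.

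For each $j\ge2$, we obtain a point of $\Omega$ that agrees with $z$ on $\{2,\dots,j\}$ and at which $j$ is settled. By Lemma 4, its total $\theta_j$ is at least $x^-+w_j$. By (9),
$$\underline z_j\le z_j=R_j(\theta_j)\le\underline z_j\big(H/(x^-+w_j)\big)^{1/\alpha}.$$
Lemma 8 now gives $\bar s/m\le1$, which contradicts $\bar s>m$. ∎

### 6.1 Rate of Convergence

**Theorem 9.** *Let all costs be $\alpha$-convex with $\sqrt2-1<\alpha\le1$, and let $\gamma,\epsilon\in(0,1)$. Suppose $x_{0,i},P_i\in[\gamma,1/\gamma]$ for all $i$. In every fair run, $|\ln(x_{t,i}/x_i^*)|\le\epsilon$ holds for all $i$ at all times after*
$$O\Big(\frac1g\log\frac n{\gamma\epsilon}\Big)$$
*rounds. The hidden constant is absolute. For exponent $r<1/\sqrt2$, we may take $1/g=O(1/(1-2r^2))$.*

*Proof.* The last claim holds because $g=(1-2r^2)/(r(1-r))$ for $r\ge1/2$, and $g=2$ for $r\le1/2$. All constants below are absolute, and we do not optimize them.

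Outputs never exceed $1/\gamma$. A mover who ends with a share of at least $1/2$ produces at least as much as any rival. Any other mover $i$ ends at a total in $[2P_i,n/\gamma]$, so by (9) she produces at least $\gamma(\gamma^2/n)^3$. By induction, all outputs stay at least $\gamma^7/n^3$.

Call a profile of the run *$k$-late* if it occurs at or after the end of round $k$. Let $m_k$ and $H_k$ be the infimum and supremum of the totals of $k$-late profiles, and let $\Lambda_k=\ln(H_k/m_k)$. We have shown that $\Lambda_0=O(\log(n/\gamma))$.

Fix $k$, and write $m=m_k$ and $H=H_k$. We prove the following for a sufficiently small constant $d_0$.

> **Claim.** Let $0<d\le d_0$. If there are $(k+3)$-late profiles with totals at most $(1+d)m$ and at least $(1-d)H$, then $g\Lambda_k=O(d)$.

Let $\underline z_j$ and $\overline z_j$ be the minimum and maximum of $R_j$ on $[m,H]$. They bound the output of $j$ in every $(k+1)$-late profile.

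Given a $(k+2)$-late profile $z$, order the agents by their latest moves, writing $i\succ j$ if $i$ moved later. Let $\theta_j$ be the total just after the latest move of $j$. Then $z_j=R_j(\theta_j)$, and
$$s(z)-\sum_{i\succ j}(z_i-\underline z_i)\ \le\ \theta_j\ \le\ s(z)+\sum_{i\succ j}(\overline z_i-z_i).\tag{10}$$
We also use the implication
$$\tfrac12\le\sigma_j(\theta)\le\tfrac{1+d}2\quad\Longrightarrow\quad P_j\le(1+d)R_j(\theta).\tag{11}$$
Indeed, (1) gives $R_j(\theta)\,c_j'(P_j)\ge(1-d^2)/4$, so $R_j(\theta)\ge(1-d^2)P_j\ge P_j/(1+d)$.

**Analysis Part 1 (The Low Profile).** Let $z$ be the low profile in the claim, and let agent 1 have the largest output in it. Every $j\ne1$ has $z_j\le(1+d)m/2$. We deduce that
$$R_j(H)\le(1+d)\,\underline z_j\qquad(j\ne1).\tag{12}$$
This is clear if $\underline z_j=R_j(H)$. Otherwise $m/2<R_j(m)=\underline z_j\le z_j$ by (2), and (11) applies at $\theta=m$.

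Next, $\overline z_j\le(1+d)z_j(\theta_j/m)^3$ for $j\ne1$. If $\sigma_j(\theta_j)\ge1/2$, this follows from (11). Otherwise $\overline z_j$ is attained in $[m,\theta_j]$, and it follows from (9).

Let $E_j=d+m^{-1}\sum_{i\succ j}(\overline z_i-z_i)$. By (10), $\theta_j\le(1+E_j)m$. If $j\ne1$ and $E_j\le1$, then
$$\overline z_j-z_j\le\big((1+E_j)^4-1\big)z_j\le15E_jz_j .$$
So passing from $j$ to the preceding agent multiplies $E$ by at most $1+15z_j/m$. The last agent has $E=d$, and $\sum_jz_j\le2m$. For $d_0\le e^{-30}$, induction gives $E_1\le e^{30}d$. Thus agent 1 is settled at a $(k+2)$-late profile whose total $s^-$ is at most $(1+O(d))m$.

**Analysis Part 2 (The High Profile).** Now let $z$ be the high profile in the claim, with its own order and totals $\theta_j$. Let $E_j=d+H^{-1}\sum_{i\succ j}(z_i-\underline z_i)$, so that $\theta_j\ge(1-E_j)H$. For $j\neq1$, (9) and (12) give
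$$\underline z_j\ge\frac{z_j(\theta_j/H)^3}{1+d}\ge(1-4E_j)z_j .$$
Passing from $j\ne1$ to the preceding agent multiplies $E$ by at most $1+4z_j/H$, so $E_1\le e^4d$. Thus agent 1 is settled at a $(k+2)$-late profile whose total $s^+$ is at least $(1-O(d))H$.

Put $x^\pm=R_1(s^\pm)$. By (9),
$$\underline z_1=\min(R_1(m),R_1(H))\ge(1-O(d))\min(x^-,x^+).\tag{13}$$

If $s^+\le s^-$, then $\Lambda_k=O(d)$ and the claim holds. If $x^+\le x^-$, then $z_1-\underline z_1=O(d)H$ by (13). The recursion for $E$ then continues past agent 1 through all remaining agents, and gives $\sum_j(z_j-\underline z_j)=O(d)H$. Hence
$$(1-O(d))H\le\sum_j\underline z_j\le(1+d)m,$$
and again $\Lambda_k=O(d)$.

**Analysis Part 3 (Contraction).** It remains to consider $s^-<s^+$ and $x^-<x^+$. Let $z$ now be the $(k+2)$-late profile with total $s^+$ at which agent 1 has just moved. Number her rivals $2,\dots,n$ in the order of their latest moves.

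In the notation of Lemma 8, the profile found in Part 1 gives $\sum_{j\ge2}\underline z_j\le y^-$. By (10) and (13),
$$\theta_j\ge\underline z_1+w_j\ge(1-O(d))(x^-+w_j).$$
By (9) and (12), $z_j\le(1+d)\,\underline z_j(H/\theta_j)^{1/\alpha}$. So Lemma 8 applies with $K=(1+O(d))s^+$. As $g/2\le\min(g,1)$, it gives $g\ln(s^+/s^-)=O(d)$. This proves the claim.

If $\Lambda_k-\Lambda_{k+3}<d/2$, the hypothesis of the claim holds. Therefore
$$\Lambda_k-\Lambda_{k+3}\ge c\min(1,g\Lambda_k)$$
for a constant $c>0$. It follows that $\Lambda_k\le\epsilon/3$ for some $k=O(g^{-1}\log(n/(\gamma\epsilon)))$.

By Theorem 7, $s^*\in[m_k,H_k]$. In every $(k+1)$-late profile, agent $i$ produces $R_i(\theta)$ for some $\theta\in[m_k,H_k]$. The theorem follows from (9). ∎

The theorem also covers the randomized selection model of [10].

**Corollary 10.** *Under the assumptions of Theorem 9, suppose that at each step every agent, except possibly the previous mover, is selected with conditional probability at least $L>0$. With probability at least $1-\delta$, the conclusion of Theorem 9 holds after*
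$$O\Big(\frac{\log n}L\Big(\frac1g\log\frac n{\gamma\epsilon}+\log\frac1\delta\Big)\Big)$$
*steps.*

*Proof.* Whatever the past, a block of $1+\lceil\ln(2n)/L\rceil$ steps contains a move by every agent with probability at least $1/2$. Apply a Chernoff bound to the number of blocks in which this happens. ∎

## 7 Conclusion and Open Problems

We established two thresholds for convergence under every fair order and for every number of agents. All lottery contests with cost ratio at most $\kappa$ are stable if and only if $\kappa\le2$. All contests with exponent $r\in(0,1]$ are stable if and only if $r\le1/\sqrt2$. Three questions remain open.

1. How many rounds are needed in Theorem 6, and in Theorem 7 at $r=1/\sqrt2$?
2. Our cycles use more agents as the cost ratio approaches $2$. What is the critical ratio for a fixed $n\ge3$?
3. What is the critical cost ratio for each exponent in $(1/\sqrt2,1)$?

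## A Omitted Proofs

*Proof of Theorem 2.* Let $\alpha=1/r-1$, so that $0<\alpha(2+\alpha)<1$. Any positive vector $(p_i)$ with sum $1$ is the equilibrium of a contest with exponent $r$: choose the coefficients so that $c_i'(p_i)=1-p_i$. By (1), the slope of $BR_i$ at this equilibrium is $R_i'/(1-R_i')=b(p_i)$, where
$$b(p)=\frac{p(2p-1)}{(1-p)(2p+\alpha)}.$$
As $p\to1$, we have $b(p)b(1-p)\to-1/(\alpha(2+\alpha))<-1$. Fix $p>1/2$ with $b(p)b(1-p)<-1$, and take the shares $(p,\,1-p-(n-2)\zeta,\,\zeta,\dots,\zeta)$ for a small $\zeta>0$.

One round acts on $(x_2,\dots,x_n)\in(0,\infty)^{n-1}$ by a smooth map $\Phi$. Its Jacobian at the equilibrium depends continuously on the slopes. As $\zeta\to0$, it tends to a matrix whose only non-zero row is the first, with diagonal entry $b(p)b(1-p)$. So for small $\zeta$ it has an eigenvalue of modulus greater than $1$.

The map $\Phi$ is a composition of $n$ maps. The $i$-th takes the outputs of the agents other than $i$, adds the response of $i$, and drops the output of the next mover. Its Jacobian determinant is $\pm BR_i'(y)$, where $y$ is the sum of its arguments. This vanishes only on the hyperplane $y=P_i$. Hence preimages of null sets under $\Phi$ are null. As no share equals $1/2$, $\Phi$ is also a local diffeomorphism at the equilibrium.

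We finish as in [12], using the center-stable manifold theorem [15, Theorem III.7]. It implies that if a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of positive codimension. Every orbit converging to the equilibrium eventually enters this null set. So the initial points of such orbits lie in a countable union of null sets. ∎

*Proof of Lemma 3.* After the first round, $x_j\le P_j$ for all $j$, so the run is bounded.

We first find a set $T$ of at least two agents and a number $\theta_0<\min_{i\in T}v_i$ such that, after the first round,
$$x_k+\sum_{j\notin T}x_j\le\theta_0\qquad\text{for all }k\in T.\tag{14}$$
For a lottery contest with cost ratio at most $2$, take $T=[n]$ and $\theta_0=\max_iv_i/4$. Otherwise let $T$ be the set of agents attaining $v=\max_iv_i$. If $v=\infty$, take $\theta_0=\sum_jP_j$.

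If $v<\infty$, let $v'=\max_{j\notin T}v_j$, with $v'=0$ if $T=[n]$, and take $\theta_0=(v+v')/2$. A move that gives agent $j$ a positive output leaves a total of at most $v_j$. Considering the latest mover among the agents outside $T$ with positive output shows that $\sum_{j\notin T}x_j\le v'$.

Now consider the latest mover among the agents with a positive term in (14), if there is one, and let $s$ be the total just after her move. The left side of (14) is at most $s$. If she is outside $T$, then $s\le v'$. If she is $k$, then either $x_k\le s-s^2/v$ or $x_k=s=a\le v/4$. In both cases $x_k\le v-s$, so the left side is at most $\min(s,v+v'-s)\le\theta_0$. This proves (14).

Fix $\theta_1\in(\theta_0,\min_{i\in T}v_i)$. For $i\in T$, the function $BR_i$ is positive and continuous on $(0,\theta_1]$, and $BR_i(y)\ge y$ for $y\le P_i$. So there is a $\beta\in(0,(\theta_1-\theta_0)/n]$ with $BR_i(y)\ge\min(y,\beta)$ for all $i\in T$ and $y\le\theta_1$.

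Let $\mu$ be the second largest output in $T$. Suppose that $i\in T$ responds to $y$ after the first round.

- If $y>\theta_1$, let $k$ have the largest output in $T\setminus\{i\}$. By (14), the agents in $T\setminus\{i,k\}$ together produce more than $\theta_1-\theta_0$. So $\mu\ge\beta$ after the move.
- If $y\le\theta_1$, her new output is positive. It is at least $\min(\mu,\beta)$, because $y\ge\mu$.

Thus $\min(\mu,\beta)$ never decreases after the first round, and it is positive by the end of the second. From then on, the rivals of every agent have a total bounded away from $0$, and every move leaves the mover settled.

Finally, let $z=\lim_kx_{t_k}$ be a limit point and let $J\ne\emptyset$. Let $t_k'\le t_k$ be the time just after the latest move by an agent in $J$. By fairness, $t_k'\to\infty$. Along a subsequence, the mover is a fixed $j\in J$ and $x_{t'_k}$ converges to a limit point $z'$. Then $z'$ agrees with $z$ on $J$, and $j$ is settled at $z'$ by the continuity of $R_j$. ∎
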